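\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\niid}{n_{\text{iid}}}
\newcommand{\nmem}{n_{\text{mem}}}

\begin{document}

\title{The number of trials needed to close the memory loophole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allowing local realistic models to remember earlier trials does not lower
the asymptotic rate at which a Bell test accumulates evidence. We show that
it can nevertheless greatly increase the number of trials needed when no Bell
inequality is known in advance, and we determine the worst-case increase up
to absolute constants. Suppose that some test rejects local realism in $n$
trials under the assumption that trials are independent and identically
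distributed, and that the sources of interest can produce $d$ combinations
of settings and outcomes. Using this test as a black box, we construct a
prediction-based-ratio protocol that learns a violated Bell inequality, is
valid against arbitrary memory, and needs $O(n^2\ln(1+\sqrt d/n))$ trials.
For all sufficiently large $n$ and $d$, we give quantum experiments for which
every valid protocol needs this many. They use one Bell pair per trial and
two settings per party. In particular, memory can raise the number of trials
from order $\sqrt d$ to order $d$, or from a constant to order $\log d$. The
upper bound also holds for general convex null hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

An experiment that rejects local realism (LR)~\cite{Bell} consists of
repeated trials. In each trial, separated parties choose measurement settings
at random and record outcomes. The records are then compared with what local
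realistic models (LR models) allow, usually through a Bell
inequality~\cite{CHSH}. An analysis that takes the trials to be independent
and identically distributed (i.i.d.) overlooks LR models that respond to
earlier settings and outcomes. This is the memory loophole~\cite{Barrett}.

Existing results suggest that closing this loophole is free. Gill handled a
fixed inequality with martingale bounds~\cite{Gill}, and for win-or-lose
games the worst-case $p$-value is the same with and without
memory~\cite{Bierhorst,EW}. Zhang, Glancy and Knill~\cite{ZGK} removed the
need to fix an inequality. Their prediction-based-ratio (PBR) protocol learns
one from the trials seen so far. It is valid against memory, and it gains
evidence at the statistical strength~\cite{vDGG} of the source, which is the
best asymptotic rate even without memory. Rate optimality of this kind
extends to general convex hypotheses~\cite{BHLP}, and the same ratios underlie
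the theory of $e$-values~\cite{GHK}.

These results assume either a known source or inequality, or an unlimited
number of trials. Between these cases lies the learning transient observed in
Ref.~\cite{ZGK}. The predictor used there estimates the probabilities of all
$d$ combinations of settings and outcomes, which is slow when $d$ is large.
An analysis that trusts the i.i.d.\ assumption need not estimate the
distribution at all. It can compare trials with each other and evaluate
nonlinear Bell expressions. One may therefore ask how many trials the
i.i.d.\ assumption really saves, and whether a PBR protocol can keep up with
every test that uses it.

We answer both questions. If an i.i.d.\ analysis needs $n$ trials, then in
the worst case closing the memory loophole takes
\begin{equation}
\Theta\!\left(n^2\ln\bigl(1+\sqrt d/n\bigr)\right)
\label{eq:law}
\end{equation}
trials. This is of order $n\sqrt d$ for $d\le n^2$ and of order
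$n^2\ln(d/n^2)$ for $d\geq 2n^2$. The upper bound is attained by a PBR
protocol with a new predictor. It shows that any successful i.i.d.\ test,
however nonlinear, can be made to yield an ordinary violated Bell inequality.
The lower bound comes from LR models with memory that reproduce the entire
record of a quantum experiment.

The closest earlier work removes the i.i.d.\ assumption from other tasks.
Fawzi, Kueng, Markham and Oufkir~\cite{FKMO} adapt nonadaptive single-copy
learning algorithms to arbitrary inputs. At fixed accuracy they use
$n^2\log D$ copies in dimension $D$, up to further logarithms. Their guarantee
concerns a random held-out copy, conditioned on data from other copies. In a
Bell test with memory, later records can reveal the settings of the held-out
trial. Its conditional distribution then need not be local, so that guarantee
does not by itself give a valid $p$-value. Blanc and Valiant~\cite{BV} use
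subsampling to make algorithms robust against adaptive corruption of the
data, with $O(n^4\log^2 d)$ samples. They also give a nearly quadratic lower
bound for one corruption model. Their adversary is limited by a corruption
budget, whereas ours is limited in each conditional distribution. A quadratic
gap is also known for testing the average of non-identical
distributions~\cite{GPSV}. For nonconvex hypotheses, as arise in networks,
memory can make testing impossible~\cite{WBN}. We know of no earlier general
conversion of i.i.d.\ tests into Bell inequalities, and of no earlier
unbounded separation between the two sample sizes for quantum Bell tests.

Our proofs use several established ideas. The upper bound combines the ratio
inequalities of Refs.~\cite{AGG,ZGK} with a hybrid argument, multiplicative
updates~\cite{AHK} and Hoeffding's decomposition~\cite{Hoeffding}. The lower
bound uses collision statistics~\cite{GR} and the symmetric matrices of
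Blom's key-distribution scheme~\cite{Blom}.

Section~\ref{sec:results} states the results and compares the two kinds of
analysis. Section~\ref{sec:theory} contains the constructions and proofs.
Statistical details and two moment calculations are in the Appendix.

\section{Comparison of Protocols}
\label{sec:results}

We fix the setting distribution and write $x=(i,j,a,b)$ for the record of a
trial with settings $i,j$ and outcomes $a,b$. Let $\cL$ be the set of
distributions of $x$ that LR models can produce. This set is closed and
convex, and it contains a strictly positive distribution. An \emph{LR model
with memory} is a process in which the distribution of $x_k$, given
$x_1,\ldots,x_{k-1}$, always lies in $\cL$.

A \emph{source} is a distribution $q$ of $x$, sampled independently in each
trial. Before the experiment we know only that $q$ belongs to a family $\cQ$.
A record is \emph{possible} if some member of $\cQ$ gives it positive
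probability, and $d$ denotes the number of possible records. LR models may
produce other records as well. We write $\langle h\rangle_p=\sum_xp_xh(x)$.

\subsection{Tests With and Without Memory}

An $n$-trial test is a function $\varphi(x_1,\ldots,x_n)\in[0,1]$, the
probability of rejecting LR. Its rejection probability on i.i.d.\ trials is
\begin{equation}
f(p)=\langle\varphi\rangle_{p^{\otimes n}}.
\end{equation}
Let $\niid(\cQ)$ be the least $n$ for which some test satisfies
\begin{equation}
f(p)\le\tfrac13\ \ (p\in\cL),\qquad f(q)\geq\tfrac23\ \ (q\in\cQ).
\label{eq:test}
\end{equation}
Define $\nmem(\cQ)$ in the same way, but require rejection probability at
most $1/3$ for every LR model with memory. Neither definition restricts the
form of the test or its computational cost.

\subsection{PBR Protocol}

Call $R(x)\geq0$ a \emph{Bell function} if $\langle R\rangle_p\le1$ for all
$p\in\cL$. If $R$ is computed from the first $N_0$ trials, then
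\begin{equation}
p^{(\text{PBR})}=\min\Bigl(1,\ \prod_{k=N_0+1}^{N}R(x_k)^{-1}\Bigr)
\label{eq:pvalue}
\end{equation}
is a valid $p$-value against LR models with memory~\cite{ZGK}; see
App.~\ref{app:stat}. The difficulty is to find a good $R$ quickly.

\begin{theorem}
\label{thm:upper}
Let $\varphi$ be an $n$-trial test satisfying Eq.~\eqref{eq:test}. Put
$C=1.4\times10^5$ and
\begin{equation}
T=\bigl\lceil Cn\ln(1+\sqrt d/n)\bigr\rceil .
\label{eq:T}
\end{equation}
The protocol of Sec.~\ref{sec:pbr} computes a Bell function $R$ from
$N_0=3nT$ records, whatever their origin. If they come from a source
$q\in\cQ$, then with probability at least $0.9$,
\begin{equation}
\langle 1/R\rangle_q\le e^{-1/(Cn)}.
\label{eq:gain}
\end{equation}
\end{theorem}

When Eq.~\eqref{eq:gain} holds, Jensen's inequality gives
$\langle R\rangle_q>1$, so $q$ violates the learned Bell inequality.
Moreover, the expected $p$-value is then at most $e^{-(N-N_0)/(Cn)}$. By
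Markov's inequality, the protocol reaches significance level $\alpha$ with
probability at least $0.8$ after
\begin{equation}
3nT+\lceil Cn\ln(10/\alpha)\rceil
\label{eq:total}
\end{equation}
trials. The cost of memory is thus paid once, and it does not grow with the
significance demanded.

\subsection{Limits on All Protocols}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C_1\geq1$ with the following property. For all
integers $M,r\geq1$ and all $0<\eta\le1$, there is a finite family
$\cQ=\{q_\theta\}$ of quantum sources with $d\le3M8^r$. Each source uses one
Bell pair and two uniformly chosen settings per party, and the following
hold.
\begin{itemize}
\item[(a)] $\niid(\cQ)\le C_1\sqrt M/\eta$.
\item[(b)] For every $N$, the average of $q_\theta^{\otimes N}$ over $\theta$
is within total variation distance $32\eta N/(Mr)$ of an LR model with
memory. Hence $\nmem(\cQ)\geq Mr/(96\eta)$.
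\end{itemize}
\end{theorem}

The two theorems match, which gives Eq.~\eqref{eq:law}.

\begin{theorem}
\label{thm:law}
There are absolute constants $c_2,C_2>0$ such that the following holds for
all integers $n\geq C_1$ and $d\geq24$. Among families $\cQ$ of quantum
sources with at most $d$ possible records and $\niid(\cQ)\le n$, the largest
value of $\nmem(\cQ)$ lies between $c_2n^2\ln(1+\sqrt d/n)$ and
$C_2n^2\ln(1+\sqrt d/n)$.
\end{theorem}

\subsection{Application to Experiments}

Two cases of Theorem~\ref{thm:lower} show what can go wrong. For $r=\eta=1$,
the experiment is a two-qubit Bell test in which one setting of each party
has a many-valued outcome. The rule that reduces this outcome to a bit is
unknown. Anyone who knows the rule obtains the Clauser-Horne-Shimony-Holt
value $3\sqrt3/2$, regardless of $M$. Without the rule, an i.i.d.\ analysis
needs $O(\sqrt d)$ trials, but every analysis valid against memory needs
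$\Omega(d)$. A learning transient of order $d$ is therefore sometimes
unavoidable, even at constant statistical strength.

For $M=\eta=1$, a constant number of i.i.d.\ trials suffices, while order
$r$, that is $\log d$, trials are needed against memory. The value of $r$ can
be read from a single record. The union of these families over $r$, with bit
strings as outcomes, therefore has $\niid<\infty$ and $\nmem=\infty$. This
effect requires memory of the actual records. Against LR models that merely
drift according to a schedule fixed beforehand, $30\,\niid^2$ trials always
suffice (App.~\ref{app:stat}).

The proof of Theorem~\ref{thm:upper} uses only that $\cL$ is closed, convex
and contains a strictly positive distribution. It therefore covers any number
of parties, LR models with a per-trial bound on measurement dependence, and
tests of entanglement or steering with a fixed, possibly randomized,
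measurement. It also covers i.i.d.\ tests that choose their own settings
among $s$ pairs. Such a test can be run on uniformly random settings by
waiting for each desired pair, which multiplies $n$ by $O(s)$.

\section{Theory}
\label{sec:theory}

\subsection{PBR Protocol}
\label{sec:pbr}

We begin with two reductions. First, set $\varphi$ to zero whenever one of
its arguments is not a possible record, and merge all such records into one
symbol. This preserves Eq.~\eqref{eq:test} and the three properties of $\cL$,
and it leaves at most $d+1$ symbols. Second, average $\varphi$ over
permutations of its arguments. This does not change $f$.

For a strictly positive distribution $q'$, let $\Pi(q')$ minimize the
Kullback-Leibler divergence $\sum_xq'_x\ln(q'_x/p_x)$ over $p\in\cL$. The
minimum is finite, so $\Pi(q')$ is strictly positive. The derivative of the
divergence along the segment from $\Pi(q')$ to any $p\in\cL$ is nonnegative
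at $\Pi(q')$. This says that
\begin{equation}
\langle q'/\Pi(q')\rangle_p\le1 ,
\label{eq:ripr}
\end{equation}
so $q'/\Pi(q')$ is a Bell function~\cite{AGG,ZGK}.

Our predictor starts from an LR distribution $p$ and moves it in a direction
in which the test distinguishes the data from $p$. For $0\le k\le n$, let
$F_k(x_1,\ldots,x_k)$ be the expectation of $\varphi$ when its last $n-k$
arguments are drawn independently from $p$. Thus $F_0=f(p)$ and
$F_n=\varphi$. Given a block of $2n$ records and a symmetric function $F$ of
$k$ records, let $\Av[F]$ be the average of $F$ over all $k$-element subsets
of the block. Define the \emph{score}
\begin{equation}
g(x)=\frac1n\sum_{k=1}^n\Av\bigl[F_k(\,\cdot\,,x)-F_{k-1}\bigr].
\label{eq:score}
\end{equation}
For every block, $|g|\le1$. Also $\langle g\rangle_p=0$, because averaging
the last argument of $F_k$ over $p$ gives $F_{k-1}$.

\begin{lemma}
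\label{lem:score}
If the block is drawn from $q^{\otimes2n}$, then $n\langle g\rangle_q$ has
mean $f(q)-f(p)$ and variance at most $3$. Furthermore,
$\E\langle g^2\rangle_q\le4/n$.
\end{lemma}

The proof is in App.~\ref{app:score}. The essential point is that the second
moment of $g$ has the same order, $1/n$, as its mean.

The protocol has three steps, with step size $\gamma=1/2880$.

\emph{Step 1.} Count the occurrences of each symbol in the first $nT$ trials,
add one to every count, and normalize. Call the result $q^{(0)}$, and put
$p^{(0)}=\Pi(q^{(0)})$.

\emph{Step 2.} For $t=0,\ldots,T-1$, compute the score $g_t$ from $p^{(t)}$
and the next $2n$ records. Put
\begin{equation}
q^{(t+1)}=p^{(t)}(1+\gamma g_t),\qquad p^{(t+1)}=\Pi(q^{(t+1)}).
\label{eq:update}
\end{equation}
Each $q^{(t+1)}$ is a strictly positive probability distribution.

\emph{Step 3.} Output
\begin{equation}
R=\Bigl(\prod_{t=0}^{T}q^{(t)}/p^{(t)}\Bigr)^{1/(T+2)}.
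\end{equation}

\emph{Proof of Theorem~\ref{thm:upper}.}
The output is the geometric mean of the constant $1$ and $T+1$ Bell
functions. It is at most their arithmetic mean, so it is a Bell function.

To bound $\langle1/R\rangle_q$, we use the fact that the intermediate LR
distributions cancel. By Eq.~\eqref{eq:update},
\begin{equation}
R^{T+2}=\frac{q^{(0)}}{p^{(T)}}\prod_{t=0}^{T-1}(1+\gamma g_t).
\label{eq:telescope}
\end{equation}
Write $p^{(T)}/q^{(0)}$ as a product of two square roots and apply H\"older's
inequality with $T+2$ equal exponents. This gives
\begin{equation}
\langle1/R\rangle_q^{T+2}\le
\Bigl\langle\sqrt{p^{(T)}/q^{(0)}}\Bigr\rangle_q^2\,
\prod_{t=0}^{T-1}\Bigl\langle\frac1{1+\gamma g_t}\Bigr\rangle_q .
\end{equation}
By the Cauchy-Schwarz inequality, the first factor is at most
$J=\sum_xq_x^2/q^{(0)}_x$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
we obtain
\begin{multline}
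(T+2)\ln\langle1/R\rangle_q\\
\le\ln J-\gamma\sum_t\langle g_t\rangle_q+2\gamma^2\sum_t\langle g_t^2\rangle_q .
\label{eq:three}
\end{multline}
We bound each of the three terms with failure probability at most $1/30$.

A binomial variable $B$ with parameters $nT$ and $q_x>0$ satisfies
$\E[1/(B+1)]\le1/[(nT+1)q_x]$. Therefore $\E J\le1+d/(nT)$. Since $J\geq1$,
Markov's inequality gives $J\le1+30d/(nT)$ with probability at least $29/30$.
Put $y=\sqrt d/n$. Equation~\eqref{eq:T} and $\ln(1+y)\geq y/(1+y)$ imply
$30d/(nT)\le y(1+y)$. On this event,
\begin{equation}
\ln J\le2\ln(1+y)\le\frac{2T}{Cn}.
\end{equation}

Given the earlier blocks, $p^{(t)}$ is a fixed member of $\cL$. By
Lemma~\ref{lem:score}, $n\langle g_t\rangle_q$ has conditional mean at least
$1/3$ and conditional variance at most $3$. Its deviations from the
conditional means are orthogonal. Chebyshev's inequality thus gives
$\sum_t\langle g_t\rangle_q\geq T/(6n)$, except with probability $108/T$.
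This is less than $1/30$, because $T\geq Cn\ln(1+1/n)\geq C\ln2$.

Finally, Lemma~\ref{lem:score} and Markov's inequality give
$\sum_t\langle g_t^2\rangle_q\le120T/n$ with probability at least $29/30$.

When all three bounds hold, the right-hand side of Eq.~\eqref{eq:three} is at
most
\begin{equation}
\frac Tn\Bigl(\frac2C-\frac\gamma6+240\gamma^2\Bigr)
=\frac Tn\Bigl(\frac2C-\frac1{34560}\Bigr)\le-\frac{2T}{Cn}.
\end{equation}
As $2T\geq T+2$, this proves Eq.~\eqref{eq:gain}. \hfill$\square$

\subsection{Quantum Sources and the I.I.D.\ Test}
\label{sec:sources}

The settings are $i,j\in\{0,1\}$. Alice and Bob measure
$(|00\rangle+|11\rangle)/\sqrt2$ in linear polarization bases. Alice's angles
for settings $0$ and $1$ are $30^\circ$ and $0^\circ$, and Bob's are
$15^\circ$ and $45^\circ$. Call the resulting bits $\hat a$ and $\hat b$, and
let $\xi=\hat a+\hat b$. Bits and vectors are added modulo $2$ throughout.
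Then $\xi$ is unbiased for settings $(1,1)$. For the other three pairs it
equals $1$ with probability
\begin{equation}
\epsilon=\sin^215^\circ=(2-\sqrt3)/4=0.0669\ldots
\end{equation}

The parameter $\theta$ is a list of symmetric $r\times r$ matrices
$G_\ell,H_\ell$ over $\mathbb F_2$, for $\ell=1,\ldots,M$. Put
$e=(1,0,\ldots,0)\in\mathbb F_2^r$. With probability $1-\eta$, a trial is
empty and both parties report $\emptyset$. Otherwise, they share three
independent uniform variables: an index $\ell$, a vector $u$ with
$u\cdot e=1$, and a vector $v\in\mathbb F_2^r$. Alice and Bob report,
respectively,
\begin{equation}
A_i=v+\hat ae+iG_\ell u,\qquad B_j=v+\hat be+jH_\ell u .
\label{eq:outputs}
\end{equation}
A party with setting $1$ also reports the \emph{label} $(\ell,u)$. This
defines $q_\theta$. In a nonempty trial,
\begin{equation}
\Delta_{ij}\equiv A_i+B_j=(iG_\ell+jH_\ell)u+\xi e ,
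\label{eq:Delta}
\end{equation}
and $A_i$ is uniform and independent of $(\ell,u,\Delta_{ij})$.

Call a record \emph{admissible} if both outcomes are $\emptyset$, or if both
have the format above and satisfy two conditions: the labels agree when the
settings are $(1,1)$, and $\Delta_{00}\in\{0,e\}$ when they are $(0,0)$.
Every possible record is admissible, so
\begin{equation}
d\le4+2^{r+1}+3M2^{r-1}4^r\le3M8^r .
\end{equation}

The i.i.d.\ test compares pairs of nonempty trials. Suppose two such trials
have the same settings $(i,j)\neq(0,0)$ and the same index $\ell$. With
primes marking the second trial, define
\begin{equation}
\chi_{ij}=u'\cdot\Delta_{ij}+u\cdot\Delta'_{ij}.
\end{equation}
For $q_\theta$, the unknown matrices cancel because they are symmetric, and
$\chi_{ij}=\xi+\xi'$.

Condition on nonempty trials, and let $\pi_\ell$ be the probability of index
$\ell$. Define
\begin{align}
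W&=M\sum_\ell\pi_\ell^2,\qquad Y=\text{Prob}(\Delta_{00}=e),\notag\\
X_{ij}&=M\,\text{Prob}(\ell=\ell',\ \chi_{ij}=1),\notag\\
I&=X_{11}-X_{10}-X_{01}-2Y,
\end{align}
where $X_{ij}$ refers to two independent trials with settings $(i,j)$. For
every $\theta$ we have $W=1$, $Y=\epsilon$, $X_{11}=1/2$ and
$X_{10}=X_{01}=2\epsilon(1-\epsilon)=1/8$. Hence
\begin{equation}
W=1,\qquad I=\tfrac14-2\epsilon>0.116 .
\label{eq:quantum}
\end{equation}

An LR model is a mixture of assignments of outcomes to the four settings.
Call an assignment \emph{regular} if its four records are admissible. A
regular assignment is either empty for all settings or nonempty for all. In
the second case it has a single label, it has $\Delta_{00}=\xi e$ for some
bit $\xi$, and its four vectors $\Delta_{ij}$ sum to zero. Two such
assignments with the same index therefore satisfy
\begin{equation}
\chi_{11}=\chi_{10}+\chi_{01}+\xi+\xi' .
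\end{equation}
Consider a mixture of nonempty regular assignments. Let $y_\ell$ be the
probability that $\xi=1$ given $\ell$, and put $z_\ell=2y_\ell(1-y_\ell)$.
Then $z_\ell\le\min(2y_\ell,1/2)$, and the union bound gives
\begin{align}
X_{11}-X_{10}-X_{01}&\le M\sum_\ell\pi_\ell^2z_\ell\notag\\
&\le2Y+\frac12\sum_\ell\pi_\ell\,|M\pi_\ell-1| .
\end{align}
Since $\sum_\ell(M\pi_\ell-1)^2=M(W-1)$, the Cauchy-Schwarz inequality yields
the nonlinear Bell inequality
\begin{equation}
I\le\tfrac12\sqrt{W(W-1)} .
\label{eq:nonlinear}
\end{equation}
The values in Eq.~\eqref{eq:quantum} violate it by a constant. Both sides can
be estimated once a large constant number of index collisions has occurred,
which takes $O(\sqrt M/\eta)$ trials. In App.~\ref{app:iid} we carry out the
estimate and account for irregular assignments. This proves
Theorem~\ref{thm:lower}(a).

\subsection{LR Models with Memory}

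We now prove Theorem~\ref{thm:lower}(b). Draw $\theta$ uniformly and run the
quantum experiment. The plan is to show that the distribution of the next
record, given the earlier ones, stays in $\cL$ for a long time.

Condition on the earlier records and also on the bits $\xi$ of the earlier
trials. By Eq.~\eqref{eq:Delta}, this information determines
$(iG_\ell+jH_\ell)u$ for each earlier nonempty trial with $(i,j)\neq(0,0)$.
Its likelihood depends on $\theta$ only through these linear equations. The
conditional distribution of $\theta$ is therefore uniform on their solutions.

For an index $\ell$, let $\cU_{10},\cU_{01},\cU_{11}$ list, with
multiplicity, the vectors $u$ recorded with that index under the respective
settings. Call a label $(\ell,u)$ \emph{fresh} if $u$ and all the entries of
these lists are linearly independent. Otherwise call it \emph{stale}. Let
$\sigma$ be the fraction of labels that are stale.

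\begin{lemma}
\label{lem:shift}
Let $(\ell,u)$ be fresh. The conditional distribution of $G_\ell u$ is
invariant under adding any vector orthogonal to $\cU_{10}$. That of
$H_\ell u$ is invariant under adding any vector orthogonal to $\cU_{01}$.
\end{lemma}

\emph{Proof.} Choose $u^*$ with $u^*\cdot u=1$ and $u^*\cdot w=0$ for every
listed vector $w$. For $z\in\mathbb F_2^r$, the symmetric matrix
\begin{equation}
\Gamma(z)=z\,u^{*\mathsf T}+u^*z^{\mathsf T}+(z\cdot u)\,u^*u^{*\mathsf T}
\end{equation}
satisfies $\Gamma(z)u=z$ and $\Gamma(z)w=(z\cdot w)u^*$ for listed $w$.
Suppose $z$ is orthogonal to $\cU_{10}$. By linear independence, there is a
$z'$ orthogonal to $\cU_{01}$ with $z'\cdot w=z\cdot w$ for all
$w\in\cU_{11}$. Adding $(\Gamma(z),\Gamma(z'))$ to $(G_\ell,H_\ell)$
preserves every known equation and adds $z$ to $G_\ell u$. This proves the
first statement, and the second follows by exchanging the parties.
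\hfill$\square$

\begin{lemma}
\label{lem:local}
If $\sigma\le1/8$, the conditional distribution of the next record lies in
$\cL$.
\end{lemma}

\emph{Proof.} We construct the outcomes for all four settings at once. With
probability $1-\eta$, make them all empty. Otherwise, draw $\theta$ from its
conditional distribution and a uniform label $(\ell,u)$. Then draw
independent bits $\xi_{10},\xi_{01},\xi_{00},\kappa$ as follows.
\begin{itemize}
\item The bits $\xi_{10}$ and $\xi_{01}$ equal $1$ with probability
$\epsilon$.
\item For a stale label, $\kappa=0$ and $\xi_{00}$ is unbiased.
\item For a fresh label, $\kappa$ is unbiased and $\xi_{00}=1$ with
probability $(\epsilon-\sigma/2)/(1-\sigma)$. This lies in $[0,1]$ because
$\sigma/2\le1/16<\epsilon$.
\end{itemize}
For a fresh label, fix a vector $y$ with $y\cdot w=0$ on $\cU_{10}$ and
$y\cdot w=1$ on $\cU_{01}$. All listed vectors have $e\cdot w=1$, so $y+e$ is
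orthogonal to $\cU_{01}$. For a stale label take $y=0$. Put
\begin{align}
\Delta_{00}&=\xi_{00}e,\notag\\
\Delta_{10}&=G_\ell u+\xi_{10}e+\kappa y,\notag\\
\Delta_{01}&=H_\ell u+\xi_{01}e+\kappa(y+e).
\end{align}
Draw $A_0$ uniformly and independently. Set $B_0=A_0+\Delta_{00}$,
$A_1=B_0+\Delta_{10}$ and $B_1=A_0+\Delta_{01}$, and attach the label to both
outcomes for setting $1$. This is an LR model.

We compare it with Eq.~\eqref{eq:Delta} for each pair of settings. In every
case $A_i$ is uniform and independent of $(\ell,u,\Delta_{ij})$, as required.
For settings $(0,0)$ the label is not recorded, and averaging over labels
gives $\text{Prob}(\xi_{00}=1)=\epsilon$. For $(1,0)$ and $(0,1)$,
Lemma~\ref{lem:shift} shows that the terms containing $\kappa$ do not change
the distribution of $\Delta_{ij}$ given the label. For $(1,1)$,
\begin{equation}
\Delta_{11}=(G_\ell+H_\ell)u+(\xi_{00}+\xi_{10}+\xi_{01}+\kappa)e .
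\end{equation}
The bit multiplying $e$ is unbiased and independent of $\theta$ and the
label, whether the label is fresh or stale. All four distributions agree with
the quantum ones. \hfill$\square$

The fraction $\sigma$ depends only on the records. Since $\cL$ is convex,
Lemma~\ref{lem:local} remains true after averaging over the earlier bits
$\xi$. Consider the process that follows the quantum experiment until
$\sigma$ exceeds $1/8$ and produces empty trials from then on. It is an LR
model with memory. Because $\sigma$ never decreases, its total variation
distance from the quantum experiment over $N$ trials is at most
$\text{Prob}(\sigma_N>1/8)$, where $\sigma_N$ is the final stale fraction.

To bound this probability, note that $k$ independent vectors in the
hyperplane $u\cdot e=1$ span $2^{k-1}$ of its $2^{r-1}$ points. Thus $t+1$
uniform vectors in the hyperplane are dependent with probability at most
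\begin{equation}
\sum_{k=1}^t2^{k-r}=(2^t-1)2^{1-r}.
\end{equation}
The number $t$ of nonempty trials with a given index, recorded or not, is
binomial with parameters $N$ and $\eta/M$. Put $c=\eta N/(Mr)$, so that
$\E2^t\le\exp(cr)$. For $c\le1/2$,
\begin{align}
\E\sigma_N&\le[\exp(cr)-1]\,2^{1-r}\notag\\
&\le2cr\exp[-r(\ln2-\tfrac12)]\le4c .
\end{align}
Markov's inequality bounds the distance by $32c$. For $c>1/2$ this bound is
trivial.

A test that attains $\nmem(\cQ)$ distinguishes the two processes with
advantage at least $1/3$, so $N\geq Mr/(96\eta)$. This proves
Theorem~\ref{thm:lower}(b). The argument did not use the setting
distribution, so the bound also holds when the settings are chosen
adaptively. \hfill$\square$

\subsection{Matching the Bounds}

\emph{Proof of Theorem~\ref{thm:law}.} The upper bound is
Eq.~\eqref{eq:total} with $\alpha=1/3$, together with
$n\ln(1+\sqrt d/n)\geq\ln2$. For the lower bound, put
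$M_1=\lfloor(n/C_1)^2\rfloor\geq n^2/(2C_1^2)$.

If $d\le24M_1$, take $r=1$, $M=\lfloor d/24\rfloor$ and
$\eta=C_1\sqrt M/n\le1$. Then
\begin{equation}
\frac{Mr}\eta=\frac{n\sqrt M}{C_1}\geq\frac{n\sqrt d}{7C_1}
\geq\frac{n^2\ln(1+\sqrt d/n)}{7C_1}.
\end{equation}

If $d>24M_1$, take $M=M_1$, $\eta=1$ and
$r=\lfloor\log_8(d/(3M))\rfloor\geq1$. Then $d<24n^28^r$, which implies
$\ln(1+\sqrt d/n)\le3r$. Hence
\begin{equation}
\frac{Mr}\eta\geq\frac{n^2\ln(1+\sqrt d/n)}{6C_1^2}.
\end{equation}
In both cases $3M8^r\le d$ and $C_1\sqrt M/\eta\le n$, so
Theorem~\ref{thm:lower} applies. \hfill$\square$

\section{Conclusion}

The asymptotic optimality of PBR $p$-values leaves open how long one must
wait for the evidence to begin. We have shown that this wait is the real cost
of the memory loophole, and that its worst case is given by
Eq.~\eqref{eq:law}. PBR protocols attain this bound, and no other method of
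analysis improves its order. The bound is also compatible with the optimal
asymptotic rate. Averaging our product of ratios with that of
Ref.~\cite{ZGK} gives a valid $p$-value that is at most twice the smaller of
the two.

The result concerns the worst case over families of sources, and particular
families can be much easier. Our constants are large and have not been
optimized, so we claim no practical gain for experiments with few outcomes.
We have also counted trials rather than computing time. Finally, the cost of
memory remains open for i.i.d.\ tests that choose adaptively among a growing
number of settings.

\appendix*
\section{}

\subsection{Validity and Drift}
\label{app:stat}

A $p$-value is valid if, under every LR model with memory, it is at most
$\alpha$ with probability at most $\alpha$. Suppose the Bell function $R_k$
is determined before trial $k$. Then the conditional expectation of
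$R_k(x_k)$ is at most $1$, so $\prod_kR_k(x_k)$ has expectation at most $1$.
Markov's inequality shows that its reciprocal is a valid $p$-value. This is
the argument of Ref.~\cite{ZGK}. It applies to Eq.~\eqref{eq:pvalue} with
$R_k=1$ during the learning trials, and to averages of such products.

A \emph{drifting} LR model has independent trials with distributions
$p_1,\ldots,p_N\in\cL$, or is a mixture of such models. Let $\varphi$ satisfy
Eq.~\eqref{eq:test} and take $N=10n^2$. Following the usual comparison of
sampling with and without replacement~\cite{DF}, draw $n$ trial numbers
uniformly with replacement. Apply $\varphi$ if they are distinct, and do not
reject otherwise. For independent trials, the rejection probability is
\begin{equation}
N^{-n}\!\!\sum_{k_1,\ldots,k_n\ \text{distinct}}\!\!
\langle\varphi\rangle_{p_{k_1}\otimes\cdots\otimes p_{k_n}}
\le f\Bigl(\frac1N\sum_kp_k\Bigr)\le\frac13 .
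\end{equation}
For $q\in\cQ$, the rejection probability is at least $(19/20)(2/3)$. A
majority vote over three successive runs keeps the first probability below
$1/3$ and raises the second above $2/3$. Mixtures are covered by linearity.
Thus $30n^2$ trials suffice for every $d$.

\subsection{Moments of the Score}
\label{app:score}

We prove Lemma~\ref{lem:score}. Norms are $L^2$ norms in which the block and
the argument $x$ are drawn independently from $q$. Hoeffding's
decomposition~\cite{Hoeffding} of the symmetric function $F_k$ is
\begin{equation}
F_k(x_1,\ldots,x_k)=\sum_{s=0}^k\sum_{|S|=s}h_{k,s}(x_S),
\end{equation}
where $S$ ranges over subsets of $\{1,\ldots,k\}$. Each $h_{k,s}$ is
symmetric and has mean zero in each argument. Terms that involve different
sets of independent arguments are orthogonal. Put
$\omega_{k,s}=\binom ks\|h_{k,s}\|^2$. Since $0\le F_k\le1$,
\begin{equation}
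\sum_{s\geq1}\omega_{k,s}=\operatorname{Var}F_k\le\tfrac14 .
\end{equation}
Let $F_k'$ be $F_k$ with its last argument averaged over $q$. Below we use
$\binom{k-1}{s-1}=\frac sk\binom ks$, and
$\binom ks/\binom{2n}s\le(k/2n)^s$ for $k\le n$.

The part of $\Av[F_k(\cdot,x)]$ that varies with $x$ is
\begin{equation}
\Av[F_k(\cdot,x)-F'_k]=\sum_{s\geq1}\binom{k-1}{s-1}\Av[h_{k,s}(\cdot,x)].
\end{equation}
By orthogonality, its squared norm is
\begin{equation}
\sum_{s\geq1}\frac sk\,\frac{\binom{k-1}{s-1}}{\binom{2n}{s-1}}\,\omega_{k,s}
\le\frac1{4k}\max_{s\geq1}s2^{1-s}=\frac1{4k}.
\end{equation}
The triangle inequality and $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ give
\begin{equation}
\|g-\langle g\rangle_q\|\le1/\sqrt n .
\label{eq:centered}
\end{equation}

Next, averaging Eq.~\eqref{eq:score} over $x$ and rearranging gives
\begin{equation}
n\langle g\rangle_q=\Av[\varphi]-f(p)-\sum_{k=1}^nZ_k ,
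\label{eq:mean}
\end{equation}
where
\begin{equation}
Z_k=\Av[F_k]-\Av[F_k']=\sum_{s\geq1}\binom{k-1}{s-1}\Av[h_{k,s}] .
\end{equation}
Each $Z_k$ has mean zero and $\Av[\varphi]$ has mean $f(q)$. This proves the
statement about the mean. Again by orthogonality,
\begin{align}
\|Z_k\|^2&=\sum_{s\geq1}\frac{s^2}{k^2}\,
\frac{\binom ks}{\binom{2n}s}\,\omega_{k,s}\notag\\
&\le\frac1{8nk}\max_{s\geq1}s^22^{1-s}=\frac9{32nk}.
\end{align}
Hence $\|\sum_kZ_k\|\le6/\sqrt{32}<1.07$. The standard deviation of
$\Av[\varphi]$ is at most $1/2$, so the variance of $n\langle g\rangle_q$ is
at most $1.57^2<3$.

Equation~\eqref{eq:mean} also gives $\E|n\langle g\rangle_q|\le2.07$. Using
$|\langle g\rangle_q|\le1$ and Eq.~\eqref{eq:centered}, we conclude that
\begin{equation}
\E\langle g^2\rangle_q\le\frac1n+\E|\langle g\rangle_q|\le\frac4n .
\end{equation}
This proves the lemma. \hfill$\square$

\subsection{Estimating the Nonlinear Bell Expression}
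\label{app:iid}

We complete the proof of Theorem~\ref{thm:lower}(a). First suppose that we
have $m=\lceil K\sqrt M\rceil$ i.i.d.\ nonempty records for each pair of
settings, where $K\geq5$ is a constant chosen below. Suppose that they come
from some $q_\theta$ or from a mixture of regular assignments.

Estimate $Y$ by its frequency. Estimate each $X_{ij}$ by averaging $M$ times
the indicator of its defining event over all pairs of records with those
settings. Estimate $W$ in the same way from the event $\ell=\ell'$, using
settings $(1,1)$. These estimates are unbiased. Each pair average has a
summand between $0$ and $M$ that vanishes unless $\ell=\ell'$. Only identical
or overlapping pairs contribute to its variance, which is therefore at most
\begin{equation}
\frac{2M^2\sum_\ell\pi_\ell^2}{m(m-1)}+\frac{4M^2\sum_\ell\pi_\ell^3}m
\le\frac{4W}{K^2}+\frac{4W^{3/2}}K\le\frac{8W^2}K .
\end{equation}
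Here we used $\sum_\ell\pi_\ell^3\le(W/M)^{3/2}$ and $W\geq1$. The estimate
of $Y$ has variance at most $1/(4m)$. Put $\tau=10^{-3}$. By Chebyshev's
inequality, we can fix an absolute $K$ such that, with probability at least
$0.9$, all five estimates are within $\tau W$ of their means. The resulting
estimate $\hat I$ is then within $5\tau W$ of $I$.

Reject if $\hat W\le1+\tau$ and $\hat I\geq0.1$. For $q_\theta$, accurate
estimates lead to rejection by Eq.~\eqref{eq:quantum}. For a mixture of
regular assignments, accurate estimates with $\hat W\le1+\tau$ imply
$W\le(1+\tau)/(1-\tau)$. Equation~\eqref{eq:nonlinear} then gives
$\hat I<0.03$, so there is no rejection.

To collect the records, run $n_1=\lceil40m/\eta\rceil$ trials and use the
first $m$ nonempty ones for each pair of settings. Do not reject if there are
too few. For $q_\theta$, each of the four counts is binomial with mean at
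least $10m$. By Chebyshev's inequality, a shortage has probability at most
$1/(2m)\le0.1$. Thus $q_\theta$ leads to rejection with probability at least
$0.8$. For a mixture of regular assignments, emptiness does not depend on the
settings. If the trials were continued indefinitely, the first $m$ nonempty
records for each pair would be i.i.d.\ samples from one mixture of nonempty
regular assignments. The rejection probability is therefore at most $0.1$,
and it is zero if all trials are empty.

It remains to allow irregular assignments. Run $100n_1$ trials. Reject only
if every record is admissible and the test above rejects on the first $n_1$.
This changes nothing for $q_\theta$. Let $\delta$ be the probability of an
irregular assignment in an i.i.d.\ LR model. If $\delta\le0.1/n_1$, the first
$n_1$ trials are within total variation distance $0.1$ of those of the model
conditioned on regularity. Rejection then has probability at most $0.2$. If
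$\delta>0.1/n_1$, each record is inadmissible with probability at least
$\delta/4$. Rejection then has probability at most $\exp(-2.5)<1/3$. The test
satisfies Eq.~\eqref{eq:test} and uses $100n_1\le C_1\sqrt M/\eta$ trials for
an absolute constant $C_1$. \hfill$\square$

\end{document}
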